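\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\dg}{d_{\mathcal{G},\gamma}}
\newcommand{\dC}{d_{\mathcal{G},C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A Short Proof of the Entropy Bounds\\
for the Margin Natarajan Dimension}
\author{Claude}
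\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Running Title}: Entropy Bounds for the Margin Natarajan Dimension

\begin{abstract}
The metric entropies of a margin multi-category classifier, and thereby its
Rademacher complexity, are controlled by its margin Natarajan dimension.
The theorems of \citet{Gue20} to this effect rest on two separate arguments,
one for the $L_\infty$-norm and a much longer one for the $L_2$-norm.
We derive them from a single induction of less than one page, which bears on
the probability that a random sequence is shattered. The outcome is twofold:
\begin{enumerate}
\item the theorems are recovered with their explicit constants, without
discretization, small deviation principle or random extraction of a subsample;
\item the $L_\infty$-norm bound holds for every sample size, while the
$L_2$-norm bound is sharpened and extended to all the $L_p$-norms.
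\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A guaranteed risk for a margin multi-category classifier should say how
the sample size $m$, the number $C$ of categories and the margin $\gamma$
affect generalization. One way to obtain such a bound is to control
metric entropies by a scale-sensitive combinatorial dimension. This is the role
of the {\em combinatorial results}
\citep{AloBenCesHau97,MenVer03,MusLauGue19}.
Among the dimensions available in the multi-class case, the margin Natarajan
dimension \citep{Gue07} has the merit of reflecting the coupling between the
outputs of the classifier. \citet{Gue20} proved two theorems for it.
His Theorem~1 bounds the metric entropies in $L_\infty$-norm and in $L_2$-norm,
and his Theorem~3 deduces, by chaining, a bound on the Rademacher complexity.
Nearly all the work lies in the first of them.

This article gives a short proof of both theorems. We draw at random an example,
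a bias and a competing category, and record which of the two inequalities
defining the margin Natarajan dimension is satisfied by the classifier, if any.
Two classifiers which are far apart give opposite answers with a probability
that is easy to bound from below. One packing lemma then concludes,
whatever the norm. The proof of the entropy bounds is self-contained.
The bound on the Rademacher complexity uses in addition Dudley's chaining
inequality.

Section~\ref{sec:framework} fixes the notation.
Section~\ref{sec:state-of-the-art} reviews the existing proofs and identifies
the ideas that we borrow. The combinatorial results are stated in
Section~\ref{sec:combinatorial} and the two theorems in
Section~\ref{sec:risks}. Section~\ref{sec:conclusions} concludes.
The proofs are in the appendices, Appendix~\ref{app:main} containing the entire
proof of the entropy bounds.

\section{Margin Multi-category Classifiers}
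\label{sec:framework}

The setting and the notation are those of \citet{Gue20}.

\subsection{Theoretical Framework}

We write $\llbracket 1;n \rrbracket = \{1,\ldots,n\}$ and $(v)_+=\max\{v,0\}$.
Let $\mathcal{X}$ be a description space, $C \ge 3$ an integer,
$\mathcal{Y}=\llbracket 1;C \rrbracket$ and
$\cZ=\mathcal{X}\times\mathcal{Y}$. Throughout, $\cG$ is a nonempty class of
functions $g=(g_k)_{1\le k\le C}$ from $\mathcal{X}$ into
$[-M_{\cG},M_{\cG}]^C$, with $M_{\cG}\ge 1$. The further assumptions of
\citet{Gue20} on $\cG$ (product structure, uniform Glivenko-Cantelli property)
will not be needed.

\begin{definition}[Classes $\rho_{\cG}$ and $\rho_{\cG,\gamma}$]
For $g\in\cG$ and $\gamma\in(0,1]$, the {\em margin function} and the
{\em squashed margin function} of $g$ are given on $\cZ$ by
$$
\rho_g(x,y)=\frac12\Big(g_y(x)-\max_{l\neq y}g_l(x)\Big),
\qquad
\rho_{g,\gamma}=\min\left\{\gamma,(\rho_g)_+\right\}.
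$$
As $g$ ranges over $\cG$, they form the classes $\rho_{\cG}$ and
$\rho_{\cG,\gamma}$.
\end{definition}

\subsection{Capacity Measures}

For $\mathbf{z}_n=(z_i)_{1\le i\le n}\in\cZ^n$ and $p\in[1,+\infty)$, let
$$
d_{p,\mathbf{z}_n}(f,f')=
\Big(\frac1n\sum_{i=1}^n|f(z_i)-f'(z_i)|^p\Big)^{\frac1p},
\qquad
d_{\infty,\mathbf{z}_n}(f,f')=\max_{1\le i\le n}|f(z_i)-f'(z_i)|.
$$
The packing number $\cM_p(\epsilon,\cF,n)$ of a class
$\cF\subset\mathbb{R}^{\cZ}$ is the supremum, over $\mathbf{z}_n$, of the
cardinalities of the subsets of $\cF$ whose elements are pairwise at
$d_{p,\mathbf{z}_n}$-distance at least $\epsilon$. The proper covering number
$\cN_p^{\text{int}}(\epsilon,\cF,n)$ is the supremum, over $\mathbf{z}_n$, of the
least number of open balls of radius $\epsilon$, centered in $\cF$, that cover
$\cF$. Its binary logarithm is the metric entropy. Since a maximal packing
provides a cover,
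\begin{equation}
\label{eq:cover-pack}
\cN_p^{\text{int}}(\epsilon,\cF,n)\le\cM_p(\epsilon,\cF,n).
\end{equation}
The Rademacher complexity is
$R_m(\cF)=\mathbb{E}\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(Z_i)$,
where the $Z_i$ are i.i.d.\ in $\cZ$ and the $\sigma_i$ are independent uniform
signs, independent of the $Z_i$.

\begin{definition}[Margin Natarajan dimension, \citealp{Gue07,Gue20}]
\label{def:natarajan}
Let $\eta>0$. A set of $k$ distinct examples $(x_j,y_j)\in\cZ$ is
{\em $\eta$-N-shattered} by $\rho_{\cG}$ if one can find biases $b_j\ge0$ and
categories $c_j\neq y_j$ such that, for each $\mathbf{s}\in\{-1,1\}^k$,
some $g\in\cG$ satisfies
$$
\forall j\in\llbracket 1;k\rrbracket,\quad
\begin{cases}
\rho_g(x_j,y_j)-b_j\ge\eta & \text{if } s_j=1,\\
\rho_g(x_j,c_j)+b_j\ge\eta & \text{if } s_j=-1.
\end{cases}
$$
The supremum of the cardinalities of these sets is the {\em margin Natarajan
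dimension} $d_N(\eta)$ of $\rho_{\cG}$.
\end{definition}
Writing $\max_{c\neq y_j}\rho_g(x_j,c)$ in place of $\rho_g(x_j,c_j)$ defines
$\eta$-G-shattering and the {\em margin Graph dimension} $d_G(\eta)$.
Both dimensions are nonincreasing in $\eta$.

\section{State-of-the-Art Proofs}
\label{sec:state-of-the-art}

\subsection{Available Schemes of Derivation}

Theorem~1 in \citet{Gue20} comes from Lemmas~7 and~8 of that article, which
depend in turn on its Lemmas~12--17, 20 and~21. The functions are first
discretized, and the dimension is replaced with an integer-valued variant.
For the $L_\infty$-norm, a separating tree is built by the pigeonhole principle,
after \citet{AloBenCesHau97}. For the $L_2$-norm, following \citet{MenVer03},
another tree is built from a small deviation principle, which has to be refined
to allow for the $C-1$ competing categories. The resulting estimate depends on
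the number of points. This dependence is removed by extracting a random
subsample, with Bernstein's inequality, and then solving an implicit inequality
for the packing number.

A second scheme, developed for the fat-shattering dimension, thresholds
real-valued functions so as to obtain partially defined binary ones
\citep{BarLon98,Lon01,AiyManMorShaWak26}, whose theory is laid out in
\citet{AloHanHolMor22}. Here, the result closest to ours is due to
\citet{AloHanMorWak26}. A partial binary class of VC dimension $d$ on a finite set
can be approximated, up to a fraction $\delta$ of the points, by
$(1/\delta)^{O(d\log(1/\delta))}$ total functions. Their proof combines sample
compression, fractional covers and an $\epsilon$-net theorem for partial classes.

\subsection{Discussion}

For the uniform measure on a finite set, this last theorem implies
Lemma~\ref{lemma:packing} below up to an unspecified constant factor. The order
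of magnitude in that lemma is therefore not new. Our contribution is a direct
proof, whose constants are those required by the theorems of \citet{Gue20},
together with a reduction that serves for all norms.

Several ingredients are borrowed. Counting shattered sets by splitting a class in
two goes back to \citet{Paj85}. The probability that a random sequence is
shattered was used by \citet{Han12} in active learning, and by
\citet{GoeHanMorShe23}, with the same inclusion-exclusion step as ours, in
prediction with abstention. Weighted sums over shattered sets appear in
\citet{BlaEdeGoeNarYu26} and in \citet{HanSha26}. The latter authors obtain in
this way, for total binary classes, a bound of the same form as that of
\citet{Hau95}. From \citet{Gue20} we keep three ideas, all justified anew below:
the use of squashing to produce a competing category, the merging of two unequal
branches by the arithmetic-geometric mean inequality, and the choice of the radii
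in the chaining.

\section{Combinatorial Results}
\label{sec:combinatorial}

The first result involves neither margins nor categories. The second is its
translation to classifiers.

\subsection{Partial Concepts}

\begin{definition}[Partial concepts]
Let $(\cT,\mathcal{A},\mu)$ be a probability space. A {\em partial concept} is a
measurable function from $\cT$ into $\{-1,0,1\}$, the value $0$ standing for
``undefined''. A class $\cF$ of partial concepts {\em shatters} the sequence
$(t_1,\ldots,t_k)\in\cT^k$ if every vector of $\{-1,1\}^k$ is equal to
$(f(t_1),\ldots,f(t_k))$ for some $f\in\cF$. In particular, $\cF$ shatters the
empty sequence if and only if $\cF\neq\emptyset$. Two partial concepts $f$ and
$f'$ {\em conflict} at $t$ if $f(t)f'(t)=-1$.
\end{definition}

\begin{lemma}
\label{lemma:packing}
Let $\delta\in\left(0,\frac14\right]$ and $d\in\mathbb{N}$. Let $\cF$ be a
nonempty finite class of partial concepts that shatters no sequence of length
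greater than $d$. If any two distinct elements of $\cF$ conflict on a set of
$\mu$-measure at least $\delta$, then
$$
\log_2|\cF|\le d\,\log_2^2\left(\frac3\delta\right).
$$
\end{lemma}
The proof bounds from above and from below the sum
$$
\sum_{k\ge0}\left(\frac2\delta\right)^k
\mu^k\left\{\mathbf{t}\in\cT^k:\ \cF\text{ shatters }\mathbf{t}\right\}.
$$
Since it adds up probabilities, the size of $\cT$ never appears, and no subsample
has to be extracted. Since the induction averages over all the splitting points,
no good split has to be selected either.

\subsection{Margin Natarajan Dimension}

\begin{lemma}
\label{lemma:natarajan}
For $\gamma\in(0,1]$, $\epsilon\in(0,\gamma]$, $n\in\mathbb{N}^*$ and
$p\in[1,+\infty)$,
\begin{align}
\label{eq:pack-infty}
\log_2\cM_\infty(\epsilon,\rho_{\cG,\gamma},n)
&\le d_N\left(\frac\epsilon4\right)
\log_2^2\left(\frac{6\gamma(C-1)n}{\epsilon}\right),\\
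\label{eq:pack-p}
\log_2\cM_p(\epsilon,\rho_{\cG,\gamma},n)
&\le d_N\left(\frac\epsilon4\right)
\log_2^2\left(6(C-1)\left(\frac\gamma\epsilon\right)^p\right).
\end{align}
\end{lemma}
For $p=2$, the bound given by Lemma~8 in \citet{Gue20} on the same quantity is
$$
\frac32\,d_N\left(\frac{\epsilon}{28}\right)
\log_2\left(2(C-1)\left(\frac{14\gamma}{\epsilon}\right)^2\right)
\log_2\left((C-1)\left(\frac{4\gamma}{\epsilon}\right)^5\right).
$$
Inequality~\eqref{eq:pack-p} improves the leading constant, the scale of the
dimension and both logarithms.

\subsection{Two Complements}
\label{sec:complements}

The two statements of this subsection play no part in the proof of the theorems.
The first one deals with the range where $n$ is close to the dimension.
There, Lemma~7 in \citet{Gue20} is finer than both \eqref{eq:pack-infty} and
the theorem it was designed for. The same construction recovers it.

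\begin{proposition}
\label{prop:small-n}
Let $\gamma\in(0,1]$, $\epsilon\in(0,\gamma]$, $d=d_N\left(\frac\epsilon4\right)$
and $K=\frac{2\gamma(C-1)}{\epsilon}$. If $n\ge d\ge1$, then
$$
\cM_\infty(\epsilon,\rho_{\cG,\gamma},n)\le
\left(2\sqrt{Kn}\right)^{d\log_2\left(\frac{eKn}{d}\right)}.
$$
\end{proposition}
That lemma has the same exponent and the larger base
$6\gamma\sqrt{C-1}\,n/\epsilon$. The second statement compares the two
dimensions.

\begin{proposition}
\label{prop:graph}
For every $\eta>0$, $d_G(\eta)\le6\log_2^2\left(12(C-1)\right)d_N(\eta)$.
\end{proposition}
This bound is linear in $d_N(\eta)$, whereas Lemma~4 in \citet{Gue20} involves
a power of $d_N(\eta)$ greater than $1$.

\section{Guaranteed Risks}
\label{sec:risks}

We now come to the two theorems. They bound the capacity measures on which the
guaranteed risks of \citet[Section~7]{Gue20} depend.

\subsection{Bounds on the Metric Entropies}

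Of the two conditions in Hypothesis~1 of that article, only the following one
is used.

\begin{hypothesis}
\label{hyp:polynomial}
There are $\dC\in(0,2]$, $\dg>0$ and $K_{\rho_{\cG}}>0$ such that
$$
\forall\epsilon\in(0,M_{\cG}],\quad
d_N(\epsilon)\le K_{\rho_{\cG}}C^{\dC}\epsilon^{-\dg}.
$$
\end{hypothesis}

\begin{theorem}[Strengthening of Theorem~1 in \citealp{Gue20}]
\label{theorem:entropy}
Under Hypothesis~\ref{hyp:polynomial}, for $\gamma\in(0,1]$,
$\epsilon\in(0,\gamma]$ and $n\in\mathbb{N}^*$,
\begin{align}
\label{eq:entropy-infty}
\log_2\cN_\infty^{\text{int}}(\epsilon,\rho_{\cG,\gamma},n)
&\le K_{\rho_{\cG}}C^{\dC}
\log_2^2\left(\frac{6\gamma(C-1)n}{\epsilon}\right)
\left(\frac4\epsilon\right)^{\dg},\\
\label{eq:entropy-2}
\log_2\cN_2^{\text{int}}(\epsilon,\rho_{\cG,\gamma},n)
&\le K_{\rho_{\cG}}C^{\dC}
\log_2^2\left(6(C-1)\left(\frac\gamma\epsilon\right)^2\right)
\left(\frac4\epsilon\right)^{\dg}\\
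\label{eq:entropy-2-original}
&\le\frac32K_{\rho_{\cG}}C^{\dC}
\log_2^2\left((C-1)\left(\frac{4\gamma}{\epsilon}\right)^5\right)
\left(\frac{28}{\epsilon}\right)^{\dg}.
\end{align}
\end{theorem}
The original statement consists of \eqref{eq:entropy-infty}, under the
restriction $n\ge K_{\rho_{\cG}}C^{\dC}(4/\epsilon)^{\dg}$, and of the bound
\eqref{eq:entropy-2-original}.

\subsection{Bound on the Rademacher Complexity}

We use the chaining inequality of \citet{Dud67} in the following form, obtained
from Theorem~9 in \citet{Gue17} by taking the expectation over the sample.

\begin{lemma}[After Theorem~9 in \citealp{Gue17}]
\label{lemma:chaining}
Let $\cF$ be a class of functions from $\cZ$ into $[0,\gamma]$ and let
$(\epsilon_j)_{j\ge0}$ be a positive decreasing sequence with
$\epsilon_0\ge\gamma$. For all positive integers $m$ and $N$,
$$
R_m(\cF)\le\epsilon_N+2\sum_{j=1}^N(\epsilon_j+\epsilon_{j-1})
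\sqrt{\frac{\ln\cN_2^{\text{int}}(\epsilon_j,\cF,m)}{m}}.
$$
\end{lemma}

\begin{theorem}[Theorem~3 in \citealp{Gue20}]
\label{theorem:rademacher}
Assume Hypothesis~\ref{hyp:polynomial} and let $\gamma\in(0,1]$. Set
$$
a=\dg,\qquad F_1(C)=28^aK_{\rho_{\cG}}C^{\dC},\qquad
L(v)=\ln\left((C-1)(4v)^5\right).
$$
If $a<2$ and $m\ge1$, then
$$
R_m(\rho_{\cG,\gamma})\le4\left(1+2^{\frac{2}{2-a}}\right)
\sqrt{\frac{F_1(C)}{m}}
\left(L(1)+10\,\frac{1+\ln2}{2-a}\right)\gamma^{1-\frac a2}.
$$
If $a=2$ and $m\ge2$, then, with $w=\sqrt m/\log_2m$,
$$
R_m(\rho_{\cG,\gamma})\le\frac\gamma w+12\sqrt{\frac{F_1(C)}{m}}\,
\lceil\log_2w\rceil\left(L(1)+\frac52\ln(4w)\right).
$$
If $a>2$ and $m\ge2$, then, with $w=(m/\log_2m)^{1/a}$,
$$
R_m(\rho_{\cG,\gamma})\le\frac\gamma w
\left[1+8\left(1+2^{\frac{2}{a-2}}\right)\gamma^{-\frac a2}
\sqrt{\frac{F_1(C)}{\log_2m}}\,L(w)\right].
$$
\end{theorem}
Up to the abbreviations, these are the original formulas. The condition $m\ge2$
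only ensures that the last two are defined.

\section{Conclusions}
\label{sec:conclusions}

The entropy bounds for the margin Natarajan dimension follow from one packing
inequality for partial concepts (Lemma~\ref{lemma:packing}). The norm, the margin
and the number of categories enter through a single quantity, the probability
that two classifiers conflict on a random triplet made of an example, a bias and
a category. This gives the theorems of \citet{Gue20} with no loss in the
constants, and with a gain for the $L_2$-norm
(Inequality~\eqref{eq:entropy-2}). We have not addressed whether the squared
logarithm in Lemma~\ref{lemma:packing} is necessary.

\appendix

\section{Proofs of the Combinatorial Results and the Entropy Bounds}
\label{app:main}

\subsection{Partial Concepts}

\begin{proof}[Proof of Lemma~\ref{lemma:packing}]
Let $\nu$ be the measure on finite sequences whose restriction to $\cT^k$ is
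$(2/\delta)^k\mu^k$, the empty sequence having mass $1$. For $\cE\subset\cF$,
let $\Sh(\cE)$ be the set of the sequences shattered by $\cE$. It is measurable
because $\cE$ is finite. Set $S(\cE)=\nu(\Sh(\cE))$. By hypothesis,
$$
S(\cE)\le\sum_{k=0}^d\left(\frac2\delta\right)^k
\le\left(1+\frac2\delta\right)^d\le\left(\frac3\delta\right)^d.
$$
It is thus enough to prove that every nonempty $\cE\subset\cF$ satisfies
\begin{equation}
\label{eq:claim}
S(\cE)\ge|\cE|^\alpha,\qquad\text{where }
\alpha=\frac{1}{\log_2(3/\delta)}\le\frac13.
\end{equation}
Suppose not, and let $\cE$ be a counterexample of least cardinality $q$.
Since $S(\cE)\ge1$, we have $q\ge2$.

For $t\in\cT$, let $\cE_t^\pm=\{f\in\cE:\ f(t)=\pm1\}$. The class $\cE$ shatters
$(t,t_1,\ldots,t_k)$ if and only if both $\cE_t^+$ and $\cE_t^-$ shatter
$(t_1,\ldots,t_k)$. Moreover, $\Sh(\cE_t^+)\cup\Sh(\cE_t^-)\subset\Sh(\cE)$.
Fubini's theorem and inclusion-exclusion therefore give
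\begin{align}
S(\cE)&=1+\frac2\delta\int\nu\left(\Sh(\cE_t^+)\cap\Sh(\cE_t^-)\right)d\mu(t)
\nonumber\\
\label{eq:recursion}
&\ge\frac2\delta\int\left(S(\cE_t^+)+S(\cE_t^-)-S(\cE)\right)_+d\mu(t).
\end{align}
Let $u(t)=4|\cE_t^+||\cE_t^-|/q^2\in[0,1]$. As $|\cE_t^+||\cE_t^-|$ is the
number of pairs of elements of $\cE$ that conflict at $t$,
\begin{equation}
\label{eq:average}
\int u\,d\mu\ge\frac{4}{q^2}\binom q2\delta\ge\delta.
\end{equation}
If $u(t)>0$, then $\cE_t^+$ and $\cE_t^-$ are nonempty proper subsets of $\cE$,
so they satisfy \eqref{eq:claim}, while $S(\cE)<q^\alpha$.
By the arithmetic-geometric mean inequality,
$$
S(\cE_t^+)+S(\cE_t^-)-S(\cE)
\ge2\left(|\cE_t^+||\cE_t^-|\right)^{\frac\alpha2}-q^\alpha
=q^\alpha\varphi(u(t)),
\qquad\varphi(v)=2\left(\frac v4\right)^{\frac\alpha2}-1.
$$
Since $\varphi(0)<0$, the integrand in \eqref{eq:recursion} is at least
$q^\alpha(\varphi(u(t)))_+$ for every $t$.

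The function $\varphi$ is increasing and concave. Because $\delta\le\frac14$ and
$\alpha\le\frac13$, it satisfies $\varphi(\delta/9)\ge\varphi(4\delta^2/9)=0$ and
$\varphi(1)\ge2^{2/3}-1>\frac9{16}$. Comparison with its chord on
$[\delta/9,1]$ shows that
$(\varphi(v))_+\ge\frac9{16}\left(v-\frac\delta9\right)$ for all $v\in[0,1]$.
With \eqref{eq:recursion} and \eqref{eq:average}, we get
$$
S(\cE)\ge\frac2\delta\cdot\frac9{16}\cdot\frac{8\delta}{9}\,q^\alpha=q^\alpha,
$$
which contradicts the choice of $\cE$.
\end{proof}

\subsection{Margin Natarajan Dimension}
\label{app:natarajan}

\begin{proof}[Proof of Lemma~\ref{lemma:natarajan}]
Fix $\mathbf{z}_n\in\cZ^n$, with $z_i=(x_i,y_i)$, and $\eta>0$. Let $\cT$ be the
set of the triplets $(i,b,c)$ with $i\in\llbracket1;n\rrbracket$, $b\ge0$ and
$c\in\mathcal{Y}\setminus\{y_i\}$. To $g\in\cG$ we associate the partial concept
$$
f_g(i,b,c)=
\begin{cases}
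1&\text{if }\rho_g(x_i,y_i)-b\ge\eta,\\
-1&\text{if }\rho_g(x_i,c)+b\ge\eta,\\
0&\text{otherwise.}
\end{cases}
$$
The first two cases are exclusive, since $\rho_g(x,y)+\rho_g(x,c)\le0$ whenever
$c\neq y$.

\paragraph{Shattered sequences.}
If $z_i=z_{i'}$ and $b\ge b'$, the same inequality forbids having both
$f_g(i,b,c)=1$ and $f_g(i',b',c')=-1$. Hence a sequence shattered by
$\{f_g:\ g\in\cG\}$ involves pairwise distinct examples. They are
$\eta$-N-shattered by Definition~\ref{def:natarajan}, so the sequence has length
at most $d_N(\eta)$.

\paragraph{Conflicts.}
We claim that
\begin{equation}
\label{eq:conflict}
\rho_{g',\gamma}(z_i)+\eta\le b\le\rho_{g,\gamma}(z_i)-\eta
\ \Longrightarrow\
f_g\text{ and }f_{g'}\text{ conflict at }(i,b,c)\text{ for some }c.
\end{equation}
Indeed, $\rho_{g,\gamma}(z_i)>0$ gives
$\rho_g(z_i)\ge\rho_{g,\gamma}(z_i)\ge b+\eta$, so that $f_g(i,b,c)=1$ for all
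$c$. Likewise, $\rho_{g',\gamma}(z_i)<\gamma$ gives
$(\rho_{g'}(z_i))_+=\rho_{g',\gamma}(z_i)\le b-\eta$. If $c$ maximizes
$g'_c(x_i)$ over $\mathcal{Y}\setminus\{y_i\}$, then
$$
\rho_{g'}(x_i,c)\ge
\frac12\left(g'_c(x_i)-\max\left\{g'_c(x_i),g'_{y_i}(x_i)\right\}\right)
=-(\rho_{g'}(z_i))_+\ge\eta-b,
$$
that is, $f_{g'}(i,b,c)=-1$.

\paragraph{Probability of a conflict.}
Take $\eta=\frac\epsilon4$. Let $\mu$ be the law of $(i,b,c)$ when $i$ is uniform
in $\llbracket1;n\rrbracket$ and, given $i$, the pair $(b,c)$ is uniform in
$[0,\gamma]\times(\mathcal{Y}\setminus\{y_i\})$. For $g$ and $g'$ in $\cG$, set
$\Delta_i=|\rho_{g,\gamma}(z_i)-\rho_{g',\gamma}(z_i)|\in[0,\gamma]$.
By \eqref{eq:conflict},
$$
\mu\{f_gf_{g'}=-1\}\ge\frac{A}{\gamma(C-1)},\qquad\text{where }
A=\frac1n\sum_{i=1}^n\left(\Delta_i-\frac\epsilon2\right)_+.
$$
Suppose that $D=d_{p,\mathbf{z}_n}(\rho_{g,\gamma},\rho_{g',\gamma})\ge\epsilon$.
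If $p=\infty$, then $A\ge\frac{\epsilon}{2n}$. If $p<\infty$, then
$\frac1n\sum_i\Delta_i^{p-1}\le D^{p-1}$ by Jensen's inequality (with $0^0=1$),
whence
$$
\gamma^{p-1}A\ge
\frac1n\sum_{i=1}^n\Delta_i^{p-1}\left(\Delta_i-\frac\epsilon2\right)
\ge D^{p-1}\left(D-\frac\epsilon2\right)\ge\frac{\epsilon^p}{2}.
$$
Thus, a finite $\epsilon$-packing of $\rho_{\cG,\gamma}$ yields as many partial
concepts, any two of which conflict with probability at least
$$
\delta=\frac{\epsilon}{2\gamma(C-1)n}\quad\text{if }p=\infty,
\qquad
\delta=\frac{1}{2(C-1)}\left(\frac\epsilon\gamma\right)^p
\quad\text{if }p<\infty.
$$
In both cases $\delta\le\frac14$, because $C\ge3$ and $\epsilon\le\gamma$.
Lemma~\ref{lemma:packing} with $d=d_N\left(\frac\epsilon4\right)$, which may be
assumed finite, gives \eqref{eq:pack-infty} and \eqref{eq:pack-p}.
\end{proof}

\subsection{Metric Entropies}

\begin{proof}[Proof of Theorem~\ref{theorem:entropy}]
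Hypothesis~\ref{hyp:polynomial} gives
$d_N(\epsilon/4)\le K_{\rho_{\cG}}C^{\dC}(4/\epsilon)^{\dg}$. Inserting this in
Lemma~\ref{lemma:natarajan} and using \eqref{eq:cover-pack} proves
\eqref{eq:entropy-infty} and \eqref{eq:entropy-2}.
Inequality~\eqref{eq:entropy-2-original} follows from
$6(\gamma/\epsilon)^2\le(4\gamma/\epsilon)^5$.
\end{proof}

\section{Proof of the Bound on the Rademacher Complexity}

\begin{proof}[Proof of Theorem~\ref{theorem:rademacher}]
Let $\epsilon_j=\epsilon_02^{-\kappa j}$, with $\kappa>0$ and
$\epsilon_1\le\gamma\le\epsilon_0$. Since $\frac{3}{2\ln2}<4$,
Theorem~\ref{theorem:entropy} gives
$\ln\cN_2^{\text{int}}(\epsilon_j,\rho_{\cG,\gamma},m)
\le4F_1(C)\epsilon_j^{-a}L(\gamma/\epsilon_j)^2$ for $j\ge1$.
By Lemma~\ref{lemma:chaining},
\begin{equation}
\label{eq:chain}
R_m(\rho_{\cG,\gamma})\le\epsilon_N
+4(1+2^\kappa)\sqrt{\frac{F_1(C)}{m}}\,\Sigma_N,
\qquad
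\Sigma_N=\sum_{j=1}^N\epsilon_j^{1-\frac a2}
L\left(\frac{\gamma}{\epsilon_j}\right).
\end{equation}

\paragraph{First case: $a<2$.}
Take $\epsilon_0=\gamma$ and $\kappa=\frac{2}{2-a}$. As $N\to\infty$,
$\epsilon_N\to0$ and $\Sigma_N$ increases to
$$
\gamma^{1-\frac a2}\sum_{j\ge1}2^{-j}\left(L(1)+5\kappa j\ln2\right)
=\gamma^{1-\frac a2}\left(L(1)+\frac{20\ln2}{2-a}\right).
$$
The bound follows from $2\ln2\le1+\ln2$.

\paragraph{Second case: $a=2$.}
Take $\epsilon_0=\gamma$, $\kappa=1$ and $N=\lceil\log_2w\rceil$, which is
nonnegative since $w>\frac12$. If $N=0$, the bound holds because
$R_m(\rho_{\cG,\gamma})\le\gamma\le\gamma/w$. Otherwise, we apply
\eqref{eq:chain}, where $\epsilon_N\le\gamma/w$ and
$$
\Sigma_N=N\left(L(1)+\frac52(N+1)\ln2\right)
\le N\left(L(1)+\frac52\ln(4w)\right).
$$

\paragraph{Third case: $a>2$.}
Here $w>1$. Take $\kappa=\frac{2}{a-2}$, $N=\lceil\kappa^{-1}\log_2w\rceil$ and
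$\epsilon_j=\frac\gamma w2^{\kappa(N-j)}$, so that
$\epsilon_1\le\gamma\le\epsilon_0$ and $\epsilon_N=\gamma/w$. Then
$$
\Sigma_N\le\left(\frac\gamma w\right)^{1-\frac a2}L(w)\sum_{j=1}^N2^{j-N}
\le2\,\frac\gamma w\,\gamma^{-\frac a2}\sqrt{\frac{m}{\log_2m}}\,L(w),
$$
and \eqref{eq:chain} gives the last bound.
\end{proof}

\section{Proofs of the Complements}

Both proofs use the partial concepts $f_g$ of Appendix~\ref{app:natarajan}.

\begin{proof}[Proof of Proposition~\ref{prop:small-n}]
Take $\eta=\frac\epsilon4$ and keep only the triplets whose bias is an odd
multiple of $\eta$ in $[\eta,\gamma-\eta]$. There are at most $K$ of them for each
$i$. Let $\cF$ be the class of partial concepts associated with a finite
$\epsilon$-packing for $d_{\infty,\mathbf{z}_n}$. A closed interval of length
$2\eta$ contains an odd multiple of $\eta$, so by \eqref{eq:conflict} any two
elements of $\cF$ conflict at one of these triplets.

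For $\cE\subset\cF$, let $s(\cE)$ be the number of sets of such triplets that
$\cE$ shatters. A set shattered by $\cE_t^+$ or $\cE_t^-$ does not contain $t$, and
adding $t$ to a set shattered by both gives a set shattered by $\cE$. Hence
$s(\cE)\ge s(\cE_t^+)+s(\cE_t^-)$. If $|\cE|\ge2$, the count
\eqref{eq:average} for the uniform measure provides $t$ with
$|\cE_t^+||\cE_t^-|\ge|\cE|^2/(4Kn)$. Set $\beta=1/\log_2(2\sqrt{Kn})$.
Then $s(\cE)\ge|\cE|^\beta$ by induction: this holds for singletons, and otherwise
$s(\cE)\ge2\left(|\cE|^2/(4Kn)\right)^{\beta/2}=|\cE|^\beta$.
A shattered set has at most $d$ triplets, with distinct indices $i$. Therefore,
$$
|\cF|^\beta\le s(\cF)\le\sum_{k=0}^d\binom nkK^k
\le\left(\frac{eKn}{d}\right)^d,
$$
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $\{z_1,\ldots,z_n\}$ be $\eta$-G-shattered, with biases $b_i$ and functions
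$g^{\mathbf{s}}$, $\mathbf{s}\in\{-1,1\}^n$. Let $W\subset\{-1,1\}^n$ be a maximal
set of vectors at pairwise Hamming distance at least $\frac n4$. By Hoeffding's
inequality, a ball of radius $\frac n4$ contains at most a fraction $e^{-n/8}$ of
the cube, so that $|W|\ge e^{n/8}$. Let $\mu$ be the uniform measure on the
triplets $(i,b_i,c)$. If $s_i\neq s'_i$, the partial concepts of $g^{\mathbf{s}}$
and $g^{\mathbf{s}'}$ conflict at $(i,b_i,c)$ for some $c$.
Lemma~\ref{lemma:packing}, applied to those indexed by $W$ with
$\delta=\frac{1}{4(C-1)}$, gives
$\frac{n}{8\ln2}\le d_N(\eta)\log_2^2(12(C-1))$. Finally, $8\ln2<6$.
\end{proof}

\end{document}
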